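# A Doubly Exponential Law for the Queue Length Violation Probability of Coded Transmission with Noisy CSI and Delayed Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exact channel state information (CSI) and error-free service at the Shannon rate, buffer aware transmission can make the queue length violation probability vanish, or decay like any iterated exponential, at finite average power. We determine the optimal decay when the CSI is noisy and decoding errors are counted. We treat light-tailed block fading of finite diversity order, and stationary Rayleigh fading with a bounded or Clarke-type Doppler spectrum, both with multiple antennas. Suppose that $A$ bits arrive per slot and that the channel output is fed back noiselessly after a fixed delay. We prove that every policy exceeds the queue length $q$ with probability at least $\exp(-C\Lambda^{q/A})$. The base $\Lambda$ is explicit, and depends only on the diversity order, the fading block length, and the feedback delay. If $A$ is below capacity and a slot has at least two channel uses per transmit antenna, one policy attains $\exp(-c\Lambda^{q/A})$ for all large $q$. If $A$ is also below the capacity without feedback, any average feedback rate above $A$ suffices. With a feedback rate below $A$, or a power-limited Gaussian feedback link, the exponent is at most linear in $q$.

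## I. Introduction

Ultra reliable and low-latency communications (URLLC) and time sensitive networking both require that the backlog of a wireless link rarely exceed a given threshold. A basic question is how fast this probability can fall with the threshold when the average power is fixed.

Cross-layer analysis usually models the physical layer as an error-free server working at the Shannon rate. In this model, fixed-power transmission has a linear exponent, which is described by the effective capacity [2]. Adapting the power to the queue trades power against mean delay [3]. Li, Chen, and Letaief [1] showed that such adaptation also changes the form of the tail. They found three scenarios: zero violation probability with enough diversity, a linear exponent with limited receiver sensitivity, and iterated exponential decay of any order in Rayleigh fading. They asked for an analysis of richer channel models, and for necessary and sufficient conditions for each scenario. The fast tails in [1] come from very strong transmissions in very deep fades. These are the events in which exact CSI and error-free decoding are least realistic, so it is unclear which tails a coded link can attain.

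Information theory has answered this question for channels without fading. On the Gaussian channel with noiseless feedback, the error probability can decay doubly exponentially in the blocklength [4] or in the streaming delay [7]. Rare high-power retransmissions give higher exponential orders [5], and Gallager and Nakiboğlu [6] found the optimal order, which is linear in the blocklength. The decay is only exponential if the feedback is slower than the data [8] or is noisy [9].

For fading channels, there are achievability schemes in the style of [4], such as [15]. The results closest to ours are those of El Gamal, Caire, and Damen [10] and of Nguyen *et al.* [11]. They show that power control makes the diversity order of a retransmission protocol grow geometrically with the number of rounds. In particular, the factor $1+m$ per round, for independent rounds of diversity $m$, appears in [11]. These works consider one packet, a fixed number of rounds, exact CSI at the receiver, and power tending to infinity. They do not give the tail at fixed power.

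In this paper, we find the optimal tail at fixed power, over all coding, training, feedback, and scheduling policies, up to a bounded shift of the threshold. Let $m$ be the diversity order, $K$ the number of slots in a fading block, and $d$ the feedback delay. Define $\Lambda>1$ by

$$\sum_{i=0}^{\infty} m^i\,\Lambda^{-K(1+\lfloor id/K\rfloor)}=1. \tag{1}$$

Consider the fading models of Section II, an arrival rate $A$ below capacity, and slots with at least two channel uses per transmit antenna. We prove that the least violation probability satisfies

$$\ln\ln\frac1{\varepsilon^*(q)}=\frac qA\ln\Lambda+O(1). \tag{2}$$

The converse needs neither the rate condition nor the slot condition. Hence, in these models, zero violation probability and arbitrarily fast decay are both impossible, however small the CSI noise and however many antennas there are. We also show that the feedback rate needed to beat a linear exponent has a sharp threshold at $A$, when the slot condition holds and $A$ is below the capacity without feedback.

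The principle of spending power in inverse proportion to the probability of an error comes from [5], [6], [10]. Two further ingredients lead to (2). The converse compares the channel with one that outputs only noise, which covers all adaptive channel estimation at once. The policy adds to any capacity-approaching code a family of repair words, which the receiver can recognize without CSI and without knowing that it has made an error.

Throughout, $\|\cdot\|$ is the Frobenius norm and $\mathsf H$ is entropy in bits. The letters $c,C$ denote positive constants that may change from line to line. They depend on the system parameters, but not on the threshold, the time, the policy, or the frame length $N$ used below.

## II. System Model

We consider one link with $N_t$ transmit antennas and $N_r$ receive antennas.

### A. Physical Layer

Each slot has $T$ channel uses. The input $X[n]\in\mathbb C^{N_t\times T}$ in slot $n\ge1$ produces

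$$Y[n]=H[n]X[n]+Z[n],$$

where the noise entries are i.i.d. $\mathcal{CN}(0,1)$. The fading $(H[n])_{n\in\mathbb Z}$ is independent of the noise and the data, and follows one of two models.

**Model B (block fading).** The matrix $H[n]$ is constant on each block $\{jK+1,\dots,(j+1)K\}$ and is i.i.d. across blocks. It satisfies $\mathbb E e^{c\|H\|^2}<\infty$ and, for some $m>0$,

$$c\,x^m\le\Pr\{\|H\|^2\le x\}\le C\,x^m,\qquad 0<x\le1. \tag{3}$$

This includes Nakagami-$m$ fading. It also includes Rayleigh and Rician fading with nonsingular spatial covariance, for which $m=N_tN_r$.

**Model D (Doppler fading).** The entries of $H[n]$ are independent copies of a stationary, unit-variance, circularly symmetric Gaussian process with spectral density $f$. Either $f$ is bounded, or $f$ vanishes outside an arc and is bounded away from zero on that arc. The first case includes Gauss–Markov fading and the second includes Clarke's spectrum. In this model we set $K=1$ and $m=N_tN_r$.

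Both terminals receive, at no cost, the noisy CSI

$$S[n]=\sqrt\rho\,H[n]+Z'[n],\qquad 0\le\rho<\infty,$$

where $Z'$ is independent white noise with $\mathcal{CN}(0,1)$ entries. We write $S$ for the whole sequence, including its future, together with an independent random seed. The case $\rho=0$ is the noncoherent channel.

Until Section III-D, the transmitter knows $Y[1],\dots,Y[n-d]$ in slot $n$, where $d\ge1$.

Let $\mathsf C_{\rm fb}(P)$ be the capacity of this link. It is the supremum of the rates $R$ for which $n$-slot codes can carry $\lceil Rn\rceil$ uniform bits with expected energy at most $nP$ and error probability tending to zero. Let $\mathsf C_{\rm nf}(P)$ be the same quantity without feedback.

### B. Network Layer

The data are independent uniform bits, and $\lfloor An\rfloor$ of them have arrived by the start of slot $n$, where $A>0$.

A *policy* consists of arbitrary measurable encoders and decoders. The input $X[n]$ is a function of $S$, the arrived bits, and the available feedback. At the end of slot $n$, the receiver estimates all arrived bits from $S,Y[1],\dots,Y[n]$. As in [7], it may revise earlier estimates. The queue length is

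$$q[n]=\lfloor An\rfloor-(\text{length of the longest correct prefix of the estimate}).$$

For an error-free first-in first-out server, this is the usual backlog. The power constraint and the violation probability are

$$\limsup_{M\to\infty}\frac1M\sum_{n=1}^M\mathbb E\|X[n]\|^2\le P,\qquad
\varepsilon(q)=\limsup_{M\to\infty}\frac1M\sum_{n=1}^M\Pr\{q[n]>q\},$$

where $0<P<\infty$. As in [1], there is no peak power constraint. We denote by $\varepsilon^*(q)$ the infimum of $\varepsilon(q)$ over all policies that meet the power constraint.

## III. Tail Distribution Analysis of the Queue Length

We first study the base $\Lambda$. We then prove the converse, construct a matching policy, and examine limited feedback.

### A. The Base of the Double Exponential

The series in (1) converges exactly when $\Lambda^d>m$. On this range it decreases continuously from $\infty$ to $0$, and it exceeds $1$ whenever $\Lambda\le1$. Thus (1) has a unique root, and the root exceeds $1$. Summing the series gives

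$$\Lambda^d-\Lambda^{d-1}=m\quad(K=1),\qquad\quad \Lambda^K=1+m+\dots+m^K\quad(d=1). \tag{4}$$

For $k\in\mathbb Z$, let $J(k)$ consist of $k$ and all multiples of $K$ smaller than $k$. It contains the latest slot of each block up to time $k$.

**Lemma 1.** There is a nondecreasing sequence $(e_k)_{k\in\mathbb Z}$ with $\Lambda^{k-K}\le e_k\le\Lambda^{k+K}$ and

$$e_k=m\sum_{j\in J(k)}e_{j-d}. \tag{5}$$

*Proof.* Let $\beta(k)$ be the largest multiple of $K$ smaller than $k$, and put $e_k=\sum_{i\ge0}m^i\Lambda^{\beta(k-id)}$. This sequence is nondecreasing and satisfies $e_{k+K}=\Lambda^Ke_k$. Equation (1) says that $e_0=1$. Hence $e_k=\Lambda^k$ at multiples of $K$, which gives the bounds. Separating the term $i=0$ gives $e_k=e_{\beta(k)}+me_{k-d}$. Iterating this identity gives (5). ∎

Equation (5) has a simple meaning. If a run of deep fades up to slot $j-d$ has probability $e^{-e_{j-d}}$, the transmitter can afford power $e^{e_{j-d}}$ in slot $j$. A fade that hides this power has probability about $e^{-me_{j-d}}$. Within a block, only the last and largest power matters.

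### B. A Lower Bound for All Policies

We may assume $\rho\ge1$ here, since the terminals can degrade $S$ by using the seed. Fix a policy and an integer $D\ge1$, and let $p[n]=\mathbb E\|X[n]\|^2$.

In Model D, past transmissions reveal information about future fading, so we need weights that measure this effect. Write $H=\hat H+\tilde H$ with $\hat H=\mathbb E[H\mid S]$. The process $\tilde H$ is independent of $S$, and its entries are independent with spectral density $\tilde f=f/(1+\rho f)\le1$.

For a time $s$, let $\xi_1,\xi_2,\dots$ be obtained from $\tilde H[s+1],\tilde H[s+2],\dots$ by entrywise Gram–Schmidt orthonormalization. Let $a_{i,t}$ be the covariance of an entry of $\tilde H[s-t]$ with the same entry of $\xi_i$. It does not depend on $s$. Since $\tilde f\le1$, a combination of samples with coefficients $x_t$ has variance at most $\sum_t|x_t|^2$. Hence $\sum_t|a_{i,t}|^2\le1$.

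Put $\alpha_t=\sum_{i\ge1}i^{-2}|a_{i,t}|^2$ in Model D and $\alpha_t=0$ in Model B, so that $\sum_t\alpha_t\le2$. Call a multiple $s\ge0$ of $K$ *good* if

$$\sum_{k=1}^Dk^{-2}p[s+k]+\sum_{t=0}^{s-1}\alpha_t\,p[s-t]\le8KP. \tag{6}$$

The long-run average of the left side over all $s$ is at most $4P$. By Markov's inequality, the good times have lower density at least $1/(2K)$.

Let $w$ be bit number $\lfloor As\rfloor+1$. Let $\mathcal G$ be generated by $S$, by $Y[1],\dots,Y[s]$, and by all bits other than $w$. Since $w$ arrives after slot $s$, it is independent of $(\mathcal G,H)$.

**Lemma 2.** Let $s$ be good. There is an event in $\mathcal G$, of probability at least $7/8$, on which

$$\Pr\{\|H[s+j]\|^2\le\tau_j,\ 1\le j\le k\mid\mathcal G\}\ge e^{-Ck^7}\prod_{j\in J(k),\,j\ge1}\tau_j^m \tag{7}$$

for all $k\ge1$ and all $1\ge\tau_1\ge\dots\ge\tau_k>0$.

*Proof.* In Model B, the blocks after $s$ are independent given $\mathcal G$. The posterior law of a block is its prior multiplied by $\exp(-\sum_n\|S[n]-\sqrt\rho\,h\|^2)$, where $n$ runs over the block, and divided by a number at most $1$. For $\|h\|\le1$, this factor is at least $\exp(-\sum_n(\|S[n]\|+\sqrt\rho)^2)$. With probability at least $7/8$, we have $\|S[s+j]\|\le Cj$ for all $j\ge1$. Then (3) gives (7).

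In Model D, let $\Sigma_H$ and $\Sigma$ be the covariance matrices of $H$ and $\tilde H$ on slots $s+1,\dots,s+k$. We first claim that

$$\Sigma_H\preceq Ck^2\,\Sigma. \tag{8}$$

If $f$ is bounded, then $f\le C\tilde f$ and (8) follows. Otherwise, let $\Gamma$ be the supporting arc, on which $\tilde f\ge c$. Videnskii's inequality [12, Sec. 5.1] gives $\sup_\Gamma|\psi'|\le Ck^2\sup_\Gamma|\psi|$ for trigonometric polynomials $\psi$ of degree at most $k$. A nonnegative $\psi$ therefore exceeds half of its maximum over $\Gamma$ on a subarc of length $c/k^2$. Thus $\int\psi f\le C\sup_\Gamma\psi\le Ck^2\int\psi\tilde f$. Taking $\psi$ to be the squared modulus of a polynomial proves (8).

The inputs $X[1],\dots,X[s]$ are $\mathcal G$-measurable. By Bayes' rule, the fading on the $k$ slots is conditionally $\mathcal{CN}(\nu,\Sigma')$. Here $\Sigma'$ is the same as if the realized inputs had been fixed in advance. In particular, $\Sigma'\preceq\Sigma\preceq I$.

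To bound $\Sigma'$ from below, write $\tilde H[s-t]=\sum_{i\le k}a_{i,t}\xi_i+R_t$, where the residuals $R_t$ are independent of $\xi_1,\dots,\xi_k$. Revealing the residuals can only reduce the posterior covariance. Once they are revealed, the posterior precision of $(\xi_1,\dots,\xi_k)$ is the quadratic form

$$\sum_{i\le k}\|\xi_i\|^2+\sum_{t=0}^{s-1}\Big\|\sum_{i\le k}a_{i,t}\xi_iX[s-t]\Big\|^2\le\Big(1+k^2\sum_{t=0}^{s-1}\alpha_t\|X[s-t]\|^2\Big)\sum_{i\le k}\|\xi_i\|^2 .$$

By (6), with probability at least $15/16$ we have $\Sigma'\succeq\Sigma/(Ck^2)$ for all $k$.

Jensen's inequality and (8) give $\mathbb E[\nu^*\Sigma^{-1}\nu]\le\operatorname{tr}(\Sigma^{-1}\Sigma_H)\le Ck^3$. Hence, with probability at least $15/16$, we have $\nu^*\Sigma^{-1}\nu\le Ck^5$ for all $k$. When both events hold, $\nu^*\Sigma'^{-1}\nu\le Ck^7$.

The set $\mathcal B=\{h:\|h_j\|^2\le\tau_j,\ j\le k\}$ is convex and symmetric, so

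$$\mathcal{CN}(\nu,\Sigma')(\mathcal B)\ge e^{-\nu^*\Sigma'^{-1}\nu}\,\mathcal{CN}(0,\Sigma')(\mathcal B)\ge e^{-Ck^7}\,\mathcal{CN}(0,I)(\mathcal B).$$

The first inequality follows by pairing $h$ with $-h$. The second is Anderson's inequality [13]: increasing the covariance of a centered Gaussian cannot increase the measure of a symmetric convex set. Finally, $\mathcal{CN}(0,I)(\mathcal B)\ge\prod_jc\,\tau_j^m$. ∎

**Theorem 1.** In Models B and D, for all $T\ge1$, $A>0$ and $P<\infty$, every policy satisfies

$$\varepsilon(q)\ge\exp(-C\Lambda^{q/A}),\qquad q\ge0.$$

*Proof.* Let $D=\lceil(q+1)/A\rceil$ and let $s$ be good. If the estimate of $w$ at time $s+D$ is wrong, then $q[s+D]\ge\lfloor A(s+D)\rfloor-\lfloor As\rfloor>q$.

Write $X_k=X[s+k]$ and $Y_k=Y[s+k]$. Define a law $\mathbb Q$ under which $(\mathcal G,w)$ has its true distribution, while $Y_1,\dots,Y_D$ are independent pure noise. The encoder and decoder are unchanged. Under $\mathbb Q$, the estimate of $w$ is wrong with probability $1/2$.

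On $\sigma(\mathcal G,w,Y_1,\dots,Y_k)$, the true law has density

$$L_k=\int\exp\Big(\sum_{j=1}^k\big(2\operatorname{Re}\langle Y_j,h_jX_j\rangle-\|h_jX_j\|^2\big)\Big)\Pr(dh\mid\mathcal G) \tag{9}$$

with respect to $\mathbb Q$. Set $L_k=1$ for $k\le0$. Since $X_k$ depends on the outputs only through time $k-d$, (6) gives

$$\mathbb E_{\mathbb Q}\big[L_{k-d}\|X_k\|^2\big]=p[s+k]\le8KPk^2 .$$

By Markov's inequality, there is $C_0\ge1$ such that, with $\mathbb Q$-probability at least $7/8$,

$$L_{k-d}\|X_k\|^2\le C_0k^4\quad\text{and}\quad\|Y_k\|\le C_0k,\qquad1\le k\le D. \tag{10}$$

Thus (7), (10), and a wrong estimate occur together with $\mathbb Q$-probability at least $1/4$.

Let $z_k=C_*\sum_{i=1}^ki^7/e_i$, with $z_k=0$ for $k\le0$ and $C_*$ a large constant. We show by induction that $L_k\ge e^{-z_ke_k}$ on this event. Suppose this holds for all indices below $k$. Then (10) gives $\|X_j\|^2\le1/\tau_j$ for $1\le j\le k$, where

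$$\tau_j=\frac{e^{-z_{j-d}e_{j-d}}}{C_0j^4}$$

is nonincreasing. Restrict the integral (9) to $\|h_j\|^2\le\tau_j$. There $\|h_jX_j\|\le1$, so the integrand is at least $e^{-Ck^2}$. By (7) and (5), for a constant $C_*$ that does not depend on $k$,

$$-\ln L_k\le C_*k^7+m\sum_{j\in J(k)}z_{j-d}e_{j-d}\le C_*k^7+z_{k-1}e_k=z_ke_k .$$

This completes the induction.

The sequence $z_k$ is bounded, because $e_i$ grows geometrically. Hence $\Pr\{q[s+D]>q\}\ge\frac14\exp(-C\Lambda^D)$. Averaging over the good times proves the theorem. ∎

### C. A Policy That Attains the Bound

We begin with an upper bound on the probability of a run of deep fades.

**Lemma 3.** For every multiple $t$ of $K$, all $1\le a\le k$, and all $\tau_j>0$,

$$\Pr\{\|H[t+j]\|^2\le\tau_j,\ a\le j\le k\}\le e^{Ck^2}\prod_{j\in J(k),\,j\ge a}\tau_j^m .$$

*Proof.* In Model B, the slots $t+j$ with $j\in J(k)$ lie in different blocks, and (3) applies.

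In Model D, choose $c$ so that $\Omega=\{f\ge c\}$ has positive measure. The integral $\int_\Omega\ln|e^{i\omega}-z|\,d\omega$ is bounded below uniformly in $z\in\mathbb C$. By Jensen's inequality, every monic polynomial $\psi$ of degree $j$ therefore satisfies $\int|\psi(e^{i\omega})|^2f\,d\omega\ge ce^{-Cj}$. So the error in predicting one sample from the preceding $j$ samples is at least $ce^{-Cj}$.

The covariance determinant is a product of these prediction errors. Hence the joint density of at most $k$ consecutive fading matrices is at most $e^{Ck^2}$. Multiplying by the volume of the set proves the bound. ∎

Now assume $T\ge2N_t$. For $x\in[0,1]$, define the $N_t\times T$ matrix $\Phi(x)=[\,I,\ xI,\ 0\,]$. Let $Y^{(1)}$ and $Y^{(2)}$ be the first and second groups of $N_t$ columns of $Y$. If $\sqrt p\,\Phi(x)$ is sent, then

$$\|Y^{(2)}-xY^{(1)}\|\le2\|Z\|,\qquad\|Y^{(1)}-\sqrt p\,H\|\le\|Z\|. \tag{11}$$

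The first bound involves neither the fading nor the power.

**Lemma 4.** For all $R,\Theta>0$ there is $P_b<\infty$ with the following property. For every $g$, there is a $g$-slot code without feedback that has at least $2^{Rg}$ codewords and energy at most $2N_tP_b$ per slot. Outside an event of probability at most $2e^{-\Theta g}$, determined by the fading and the noise, its decoder correctly identifies every codeword and also silence.

*Proof.* Take an integer $M\ge4^{R+1}$. Greedy selection gives at least $M^{g/2}2^{-g}\ge2^{Rg}$ words in $\{1/M,\dots,1\}^g$, any two of which differ in at least $g/2$ places. The word $(x_t)$ is sent as $(\sqrt{P_b}\,\Phi(x_t))$. The decoder declares silence if $\sum_t\|Y_t^{(1)}\|^2\le\theta g$. Otherwise it selects a word that minimizes $\sum_t\|Y^{(2)}_t-x_tY^{(1)}_t\|^2$.

Suppose that $\sum_t\|Z_t\|^2\le\theta g$, and that $\sum_{t\in\mathcal I}\|H_t\|^2\ge\delta g$ for every set $\mathcal I$ of at least $g/2$ slots. Then silence is decoded correctly. By (11), a rival word that does as well as the transmitted word would force

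$$M^{-1}\big(\sqrt{P_b\delta g}-\sqrt{\theta g}\big)\le4\sqrt{\theta g}.$$

This is impossible when $P_b\delta>(4M+1)^2\theta$. The same condition prevents a codeword from being taken for silence.

For large $\theta$, the noise condition fails with probability at most $e^{-\Theta g}$. The fading condition fails with probability at most

$$(2e)^g\max_{\mathcal I}\ \mathbb E\exp\Big(-\sum_{t\in\mathcal I}\|H_t\|^2/\delta\Big).$$

In Model B, the expectation is at most $(\mathbb Ee^{-\|H\|^2/\delta})^{g/(2K)}$. In Model D, it is at most $\det(I+\Sigma_{\mathcal I}/\delta)^{-1}$, where $\Sigma_{\mathcal I}$ is the covariance on $\mathcal I$ for the spectral density $\min(f,1)$. The eigenvalues of $\Sigma_{\mathcal I}$ lie in $[0,1]$ and sum to at least $cg$. By concavity of the logarithm, the determinant is at least $(1+1/\delta)^{cg}$. In both models, a small $\delta$ makes the failure probability at most $e^{-\Theta g}$. ∎

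We now describe the policy for $A<\mathsf C_{\rm fb}(P)$.

**Frames.** Choose $\gamma\le1/4$, the reciprocal of an integer, with $A/(1-3\gamma)<\mathsf C_{\rm fb}(P)$. Let $N$ be large, with $g=\gamma N\ge d$ a multiple of $K$.

Packet $i\ge1$ consists of the bits that arrive in slots $(i-1)N+1,\dots,iN$. It is padded with a fresh random bit, if necessary, to $b=\lceil AN\rceil$ bits. It is sent in frame $i$, which occupies slots $iN+1,\dots,t_i$, where $t_i=(i+1)N$. A frame has four phases.

1. A silent *guard* of $g$ slots.
2. A *main* code of $N-3g$ slots, which gives the receiver a tentative decision. Its expected energy is at most $P(N-3g)$, and its error probability is $o(1)$ as $N\to\infty$. We stop it if its energy would exceed $N^2$, which adds at most $P/N$ to its error probability.
3. A silent pause of $g$ slots, during which the transmitter learns the tentative decision.
4. A *backup* phase of $g$ slots. If the tentative decision is wrong, the transmitter sends the packet with the code of Lemma 4, where $R=(A+1)/\gamma$ and $\Theta$ is fixed below. Otherwise it is silent.

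The receiver keeps a *table* of packet estimates, which gives its bit estimates. At time $t_i$ it enters the backup decision for packet $i$, or the tentative decision if it detected silence. For large $N$, all inputs described so far satisfy $\|X[n]\|\le N$.

**Repair words.** In slot $n$, a repair word names a packet $i$ with $t_i<n$, and lists values for all packets $i'\ge i$ with $t_{i'}<n$. Its *level* is $k=n-t_i$. There are $2^{b\lceil k/N\rceil}$ words of level $k$. We identify them with equally spaced points $x\in[2\cdot4^{-k},3\cdot4^{-k})$. A point of level $k$ is then at distance at least

$$\delta_k=4^{-k}2^{-b\lceil k/N\rceil}$$

from every other point, of any level.

Choose $m'<m$ so close to $m$ that the corresponding root $\Lambda'$ of (1) exceeds $\sqrt\Lambda$. This is possible by monotone convergence in (1). Let $e'_k$ be the sequence of Lemma 1 for $m'$, and put

$$u_k=e_k+e_k',\qquad r_k=N^2\Lambda^k,\qquad\tau_k=e^{-Nu_{k-d}},\qquad P_k=\frac{25r_k^2}{\delta_k^2\tau_k}.$$

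The term $e'_k$ provides the slack that pays for the growing number of words. There is a constant $C_1$ such that

$$2N_tP_{k+d}\le\exp\big(Nu_k+C_1(N+k)\big),\qquad k\ge0. \tag{12}$$

**Transmitter.** In slot $n$, the transmitter knows the table as it stood at the end of slot $n-d$. If that table is correct, it follows the frame schedule. Otherwise it takes the true repair word $x$ that begins with the oldest wrong packet, and sends $\sqrt{P_k}\,\Phi(x)$, where $k$ is the level of $x$.

If a repair word is sent after the guard of a frame, we call that frame *disturbed*. The transmitter then abandons the main and backup transmissions of that frame.

**Receiver.** In every slot, a word $x$ of level $k$ *passes* if

$$\|Y^{(2)}-xY^{(1)}\|\le2r_k\quad\text{and}\quad\|Y^{(1)}\|>4r_k/\delta_k. \tag{13}$$

If any word passes, the receiver adopts one of the highest level and writes its values into the table.

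Call a slot *$j$-calm* if $\|Z\|\le r_j$ and $N\|H\|\le r_j$. A slot fails to be $j$-calm with probability at most $C\exp(-cN^2\Lambda^{2j})$.

**Lemma 5.** In a $j$-calm slot, no word of level at least $j$ passes unless it was sent. If such a word is sent and $\|H\|^2>\tau_j$, the receiver adopts it.

*Proof.* Let $x'$ have level $k\ge j$. If no repair word was sent, then $\|Y^{(1)}\|\le2r_j$, so $x'$ fails (13). Suppose that $x\ne x'$ was sent and that $x'$ meets the first condition in (13). Then (11) gives $\delta_k\|Y^{(1)}\|\le|x-x'|\,\|Y^{(1)}\|\le4r_k$, so $x'$ fails the second condition.

Finally, suppose that $x'$ was sent and $\|H\|^2>\tau_j\ge\tau_k$. By (11), the first condition holds and $\|Y^{(1)}\|>5r_k/\delta_k-r_k\ge4r_k/\delta_k$. So $x'$ passes, and it is the only word of level at least $j$ that does. ∎

**Theorem 2.** In Models B and D, let $T\ge2N_t$ and $A<\mathsf C_{\rm fb}(P)$. For suitable $\Theta$ and $N$, the above policy meets the power constraint, and there are $c_0>0$ and $q_0$ such that

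$$\sup_n\Pr\{q[n]>q\}\le\exp(-c_0\Lambda^{q/A}),\qquad q\ge q_0.$$

*Proof.* Let $\mathcal E_{i,k}$ be the event that one of packets $1,\dots,i$ is wrong in the table at the end of slot $t_i+k$. It is empty for $i=0$. We show that, for large $N$,

$$\Pr\mathcal E_{i,k}\le\phi_k:=\exp\big(-Nu_k-(C_1+1)(N+k)\big),\qquad i\ge1,\ k\ge0. \tag{14}$$

*Step 1: large $k$.* Let $k\ge2d+2$ and $h=\lceil k/2\rceil$. Suppose that $\mathcal E_{i,k}$ occurs, and that slot $t_i+j$ is $j$-calm for all $h<j\le k$.

In slot $t_i+j$, only words of level at least $j$ can change packets $1,\dots,i$. By Lemma 5, only true values are written into these packets during the calm slots. Hence $\mathcal E_{i,j}$ occurs for all $h\le j\le k$.

Now let $h+d\le j\le k$. In slot $t_i+j$ the transmitter sees an oldest wrong packet $i'\le i$, so it sends a word of level at least $j$. The packets before $i'$ were correct at time $t_i+j-d$ and remain correct. If $\|H[t_i+j]\|^2>\tau_j$, the word would be adopted and packets $i',\dots,i$ would become correct, which contradicts $\mathcal E_{i,j}$. Thus $\|H[t_i+j]\|^2\le\tau_j$ for all such $j$.

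Let $\eta=m/m'-1>0$. Applying (5) to both $e$ and $e'$ gives

$$m\sum_{j\in J(k),\,j\ge h+d}u_{j-d}\ge u_k+\eta e'_k-C\Lambda^{k/2}.$$

Lemma 3 now yields

$$\Pr\mathcal E_{i,k}\le Ck\,e^{-cN^2\Lambda^k}+\exp\Big(Ck^2-N\big(u_k+\eta e'_k-C\Lambda^{k/2}\big)\Big).$$

Since $\Lambda'>\sqrt\Lambda$, there is a $k_0$, independent of $N$ and $\Theta$, such that the second term is at most $\phi_k/2$ for $k\ge k_0$. Since $\ln(1/\phi_k)\le CN\Lambda^k$, the first term is at most $\phi_k/2$ for all $k$ once $N$ is large. This proves (14) for $k\ge k_0$. The argument assumed nothing about the table before time $t_i+h$.

*Step 2: small $k$.* Take $N$ so large that $g-d\ge k_0$. If frame $i$ is disturbed, then $\mathcal E_{i-1,j-d}$ occurs for some $g<j\le N$. By Step 1, this has probability at most $N\phi_{g-d}$. In an undisturbed frame, packet $i$ is entered correctly outside the exceptional event of Lemma 4. It then stays correct as long as the slots are $1$-calm. Errors in earlier packets are covered by $\mathcal E_{i-1,N+k}$. Hence, for $k<k_0$,

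$$\Pr\mathcal E_{i,k}\le N\phi_{g-d}+2e^{-\Theta\gamma N}+Ck_0e^{-cN^2}+\phi_N .$$

Choose $\Theta=(u_{k_0}+C_1+2)/\gamma$. Each term is then $o(\phi_{k_0})$ as $N\to\infty$. Since $\phi_{k_0}\le\phi_k$, this completes (14).

*Step 3: power.* Until it is abandoned, the main transmission coincides with an undisturbed run of the main code. Its expected energy is therefore at most $P(N-3g)$ per frame.

The backup is sent with probability $o(1)$, and $P_b$ does not depend on $N$. So the backup costs $o(N)$ per frame.

A word of level $k+d$ that begins with packet $i$ is sent only on $\mathcal E_{i,k}$. By (12) and (14), all words that begin with packet $i$ have total expected energy at most $\sum_{k\ge0}e^{-N-k}$.

The total per frame is at most $PN(1-3\gamma)+o(N)$, which is below $PN$ for large $N$. We now fix $N$.

*Step 4: queue length.* Let $q\ge2AN+1$ and $i=\lceil(n-(q-1)/A)/N\rceil$. Then $\lfloor AiN\rfloor>An-q$. If $i\le0$, the event $q[n]>q$ is impossible. Otherwise it implies $\mathcal E_{i,k}$ with $k=n-t_i>(q-1)/A-2N\ge0$. The theorem follows from (14) and $u_k\ge\Lambda^{k-K}$. ∎

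**Corollary 1.** Under the assumptions of Theorem 2, (2) holds as $q\to\infty$. The least threshold at which a violation probability $\varepsilon$ can be met is

$$\frac{A}{\ln\Lambda}\,\ln\ln\frac1\varepsilon+O(1),\qquad\varepsilon\to0.$$

*Proof.* Combine Theorems 1 and 2. ∎

Some condition on $T$ is needed in Theorem 2. With one channel use per slot there is no room for a pilot, and the base falls toward $1$ at high rates.

**Proposition 1.** Consider i.i.d. Rayleigh fading with $N_t=N_r=T=d=1$ and $\rho=0$, so that $\Lambda=2$. For every $\lambda>1$ there is $A_0$ such that, for all $A\ge A_0$ and $P<\infty$, we have $\varepsilon^*(q)\ge\exp(-C\lambda^{q/A})$.

The capacity of this channel is unbounded in $P$ [14], so the proposition applies to rates below capacity.

*Proof.* Choose $\alpha\in(0,1)$ with $(1+3\alpha)^2\le\lambda$, and let $A_0=8\log_2(1+2/\alpha)$. Let $D=\lceil(q+1)/A\rceil$, and let $s$ be good for a window of $2D$ slots. Let $W$ be the bits that arrive in the first $D$ slots of the window. Condition on $S$, the other bits, and the earlier outputs.

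Put $\ell_k=\ell_0(1+3\alpha)^k$, with $\ell_0\ge1/\alpha$ large. The true conditional law of $Y_k$ is $\mathcal{CN}(0,\sigma_k^2)$, where $\sigma_k^2=1+|X_k|^2$. Define

$$i_k=\min\Big\{\Big\lfloor\frac{\ln\sigma_k^2}{\alpha\ell_{k-1}}\Big\rfloor,\ \Big\lfloor\frac2\alpha\Big\rfloor\Big\}.$$

Under an auxiliary law $\mathbb Q$, let $Y_k$ have uniform phase, and let $\ln|Y_k|^2$ be uniform on $[(i_k-1)\alpha\ell_{k-1},\,i_k\alpha\ell_{k-1}]$. Each output then carries at most $\log_2(1+2/\alpha)$ bits. By Fano's inequality, $W$ is decoded wrongly at time $s+2D$ with $\mathbb Q$-probability at least $1/4$.

Let $L_k$ be the product of the first $k$ ratios of true to auxiliary densities. The true density of $\ln(|Y_k|^2/\sigma_k^2)$ at $t$ is $e^{t-e^t}$. Hence $L_k/L_{k-1}\ge e^{-3\alpha\ell_{k-1}}$ whenever $\ln\sigma_k^2\le2\ell_{k-1}$.

By (6), $\mathbb E_{\mathbb Q}[L_{k-1}\sigma_k^2]\le Ck^2$. So, for large $\ell_0$, with $\mathbb Q$-probability at least $7/8$ we have $L_{k-1}\sigma_k^2\le e^{\ell_{k-1}}$ for all $k\le2D$. On this event, induction gives $L_k\ge e^{-\ell_k}$. Thus $\Pr\{q[s+2D]>q\}\ge e^{-\ell_{2D}}/8$, and we average over good $s$. ∎

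### D. Tail Distributions with Limited Feedback

Suppose now that the transmitter sees $V[1],\dots,V[n-d]$ in place of the channel outputs. We consider two reverse links.

- *Feedback of rate $R_f$.* Here $V[n]$ is a discrete function of $S,Y[1],\dots,Y[n]$, and $\limsup_M\frac1M\mathsf H(V[1],\dots,V[M]\mid S)\le R_f$.
- *Noisy feedback.* Here $V[n]=U[n]+Z''[n]$, where $Z''$ is independent standard Gaussian noise. The input $U[n]$ has fixed dimension and finite average power, and is a function of $S,Y[1],\dots,Y[n]$.

For block codes without fading, the threshold at the data rate is due to [8] and the exponential bound for noisy feedback is due to [9]. As in those works, our converse lets one message produce the outputs of another. Fading adds a difficulty, because the transmitter can concentrate its energy on unusually strong slots.

**Theorem 3.** The following hold in Models B and D.

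1. If $T\ge2N_t$, $A<\mathsf C_{\rm nf}(P)$ and $R_f>A$, the bound of Theorem 2 is attainable with feedback of rate $R_f$. Hence (2) holds.
2. If $R_f<A$, or if the feedback is noisy, every policy satisfies $\varepsilon(q)\ge e^{-C(q+1)}$ for all $q\ge0$.

*Proof.* For the first part, use a main code without feedback. The transmitter then needs only the tentative decisions, the backup decisions, and the adopted repair words.

A tentative decision has $b$ bits. A backup decision is silence with probability $1-o(1)$, so its entropy is $o(N)$. A word that begins with packet $i$ is adopted in slot $t_i+k$ only if it was sent or the slot is not $k$-calm. By (14), this has probability at most $Ce^{-N-k}$. There are $2^{b\lceil k/N\rceil}$ such words, so the entropy of these reports, summed over $k$, is $o(1)$. The feedback rate is therefore at most $A+o(1)$.

For the second part, set $R_f=0$ in the noisy case. Let

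$$\kappa=(A-R_f)/4,\qquad D=\lceil(q+1)/A\rceil,\qquad n=\lceil(A+2)/\kappa\rceil D .$$

Consider the window $s+1,\dots,s+n$. By the chain rule and Markov's inequality, the following hold for a set of $s$ of lower density at least $c$. The expected energy of the transmitter in the window is at most $Cn$, and so is that of the receiver in the noisy case. In the discrete case, the feedback in the window has entropy at most $(R_f+\kappa)n$, given $S$ and the earlier feedback. Fix such an $s$.

Let $W$ be the bits that arrive in the first $n-D$ slots of the window. An error in $W$ at time $s+n$ implies $q[s+n]>q$. Let $\mathcal G$ now be generated by $S$, the entire fading process, the other bits, and all outputs and feedback up to time $s$. Write $X,Y,U,V$ for the signals in the window, and $\hat W(Y)$ for the estimate of $W$.

Call a slot *strong* if $\|H\|^2>M$. Let $Q$ list the matrices $HX$ on the strong slots, with entries rounded to Gaussian integers. An integer vector $z$ of fixed dimension has a prefix-free description of length $C(1+\ln(1+\|z\|))$. The Cauchy–Schwarz inequality therefore gives

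$$\mathsf H(Q\mid\mathcal G)\le C\sum_j\mathbb E\big[\mathbb I\{j\text{ is strong}\}(1+\|H_j\|+\|X_j\|)\big]\le Cn\sqrt{\Pr\{\|H\|^2>M\}} .$$

Fix $M$ so that this is at most $\kappa n$.

Put $R=(Q,V)$ in the discrete case and $R=Q$ in the noisy case. Then $R$ is a function of $(\mathcal G,W,V)$, and

$$\mathsf H(W\mid\mathcal G,R)\ge A(n-D)-1-(R_f+2\kappa)n\ge\kappa n+1 .$$

Let $(W',V',Y')$ be a conditionally independent copy of $(W,V,Y)$ given $(\mathcal G,R)$, with inputs $X'$ and $U'$. By Fano's inequality, $\Pr\{\hat W(Y')\ne W\}\ge\kappa/A$.

Given $\mathcal G$, the density $p(w,v,y)$ of $(W,V,Y)$ is a constant times $e^{-\|y-Hx(w,v)\|^2}$ times a feedback factor. This factor is $\mathbb I\{v=V(y)\}$ in the discrete case and $e^{-\|v-U(y)\|^2}$ in the noisy case. The two copies have joint density

$$p(w,v,y)\,p(w',v',y')\,\mathbb I\{r=r'\}/p(r).$$

Exchange $y$ and $y'$ in the integral that gives the error probability. In the discrete case the indicators are unaffected, since $r=r'$ implies $v=v'$. We obtain

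$$\Pr\{\hat W(Y)\ne W\}\ge\mathbb E\big[e^{-\Delta}\,\mathbb I\{\hat W(Y')\ne W\}\big], \tag{15}$$

where $\Delta=\|Y'-HX\|^2+\|Y-HX'\|^2$. In the noisy case, $\|V-U'\|^2+\|V'-U\|^2$ is added to $\Delta$.

The copies share $Q$, so $\|H_j(X_j-X_j')\|^2\le C$ on strong slots. On the other slots this quantity is at most $2M(\|X_j\|^2+\|X_j'\|^2)$. Thus $\mathbb E\Delta\le Cn$. By Markov's inequality, the right side of (15) is at least $ce^{-Cn}$. Averaging over $s$ completes the proof. ∎

## IV. Numerical Results

Table I evaluates (4). Asymptotically, each additional slot of tolerated backlog multiplies $\ln(1/\varepsilon^*)$ by $\Lambda$ on average.

**Table I. The base $\Lambda$.**

| $m$ | $K=1,\ d=1$ | $K=1,\ d=2$ | $K=1,\ d=4$ | $K=4,\ d=1$ |
|---|---|---|---|---|
| 0.5 | 1.500 | 1.366 | 1.254 | 1.180 |
| 1 | 2.000 | 1.618 | 1.380 | 1.495 |
| 2 | 3.000 | 2.000 | 1.544 | 2.360 |
| 4 | 5.000 | 2.562 | 1.748 | 4.297 |

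For single-antenna Rayleigh fading with $K=1$, the base is $2$ when $d=1$ and the golden ratio when $d=2$. A $2\times2$ link with $d=4$ has a smaller base than a single-antenna link with $d=1$, so faster feedback can be worth more than fourfold diversity.

When $d=1$, the growth factor per fading block is $1+m+\dots+m^K$. As $K$ grows, it stays bounded for $m<1$, is linear for $m=1$, and is exponential for $m>1$. Rayleigh fading is thus again a boundary case.

The power, the CSI quality, and the Doppler spectrum affect only the $O(1)$ term in (2). We have not optimized this term, and it may be large near capacity or in slow fading.

## V. Conclusion

We determined the optimal queue length tail of a coded fading link with noisy CSI and delayed noiseless feedback, up to a bounded shift of the threshold. In Models B and D, for rates below capacity and $T\ge2N_t$, the tail is doubly exponential with the base given by (1). The converse holds for every rate and slot length, so it rules out both zero violation probability and arbitrarily fast decay in these models. For $T\ge2N_t$ and rates below the capacity without feedback, any feedback rate above the arrival rate attains the optimal base. Feedback slower than the arrivals, or noisy feedback, allows at most a linear exponent. Open problems include the optimal base for $T<2N_t$, the boundary case $R_f=A$, and the size of the bounded shift near capacity.
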